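# Choosing a replacement age from residual lives, with application to renewal processes in equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract.

Let $G$ be the unknown distribution function of a positive lifetime with finite mean. An object with this lifetime is replaced at cost $\kappa>1$ when it fails, and at cost 1 when it reaches a chosen age. That age may be randomized, and is to be fixed once and for all from the residual lives of $n$ independent renewal processes in equilibrium. We judge a rule by the ratio of its expected long-run cost to the cost of the best age. With no further assumption on $G$, the minimax ratio is

$$\text{(i)}\qquad \frac{1+\sqrt\kappa}{2}+\Theta(\kappa n^{-1/3}),$$

uniformly in $n\ge1$ and in $\kappa$ bounded away from 1. An explicit histogram rule achieves this. In contrast, any rule that is consistent for all continuous $G$ has limiting worst-case ratio at least $\kappa$, which is the guarantee available without data.

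We determine the whole trade-off. For $1\le s\le r$, a limiting ratio at most $s$ at each $G$ is compatible with a limiting worst-case ratio at most $r$ if and only if

$$\text{(ii)}\qquad \sqrt{rs}+\sqrt{(r-1)(s-1)}\ge\sqrt\kappa .$$

If the mean is known to lie in $[\mu_-,\mu_+]$, then $\kappa$ in (ii) becomes $\kappa-(\kappa-1)\mu_-/\mu_+$. If the mean is known exactly, or if $G$ is new better than used in expectation, the minimax ratio is $1+\Theta(\kappa(\log n/n)^{1/3})$ for $n\ge\kappa^4$ and $\kappa$ bounded away from 1.

## 1. Introduction.

### 1.1. Introductory example.

The thesis of Watelet begins with a city that wants the best policy for changing the bulbs in its street lamps. The only data are the times until the bulbs now burning in $n$ lamps go out. Watelet constructs from them a uniformly consistent estimator of the lifetime distribution. We take up the city's original question: what policy should be recommended, and what can be guaranteed about its cost?

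Suppose that a failure costs 25 times as much as a planned change. Waiting for each bulb to fail costs at most 25 times the optimum. The obvious improvement is to estimate the lifetime distribution and use the policy that is best for the estimate. We shall see that, in large samples, its worst case is still at least 25 times the optimum. A different use of the same data guarantees a factor tending to 3, and no rule guarantees less than 3.

### 1.2. Mathematical model.

Let $\mathcal G$ be the class of distribution functions $G$ with $G(0)=0$ and finite mean $\mu$. Put $\lambda=1/\mu$ and $\bar G=1-G$. In equilibrium, the residual life has density and distribution function

$$f(t)=\lambda\bar G(t),\qquad F(t)=\lambda\int_0^t\bar G,\qquad t\ge0 .$$

Every bounded, nonincreasing, right-continuous density on $[0,\infty)$ arises in this way, with $G=1-f/f(0)$. We observe independent $X_1,\dots,X_n$ with density $f$.

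Under the policy of age $t\in(0,\infty]$, an object with lifetime at most $t$ is replaced at failure, at cost $\kappa$. Any other object is replaced at age $t$, at cost 1. The long-run cost per unit time is the mean cost of a cycle divided by its mean length (Barlow and Proschan, 1965). It equals $\lambda c(t)$, where

$$c(t)=\frac{\bar G(t)+\kappa G(t)}{F(t)}=\frac{\kappa-(\kappa-1)\bar G(t)}{F(t)} .$$

Write $c^*=\inf_t c(t)$. Then $1/F\le c\le\kappa/F$, $c(\infty)=\kappa$, and $1\le c^*\le\kappa$.

### 1.3. The problem.

A *rule* chooses $T\in(0,\infty]$ from the data, possibly with additional randomization. A city can implement the randomization by dividing its lamps between several ages. The choice is not revised in the light of later failures.

For a rule, and for a class $\mathcal H\subset\mathcal G$, put

$$L(G)=\frac{E_G\,c(T)}{c^*},\qquad R_n(\mathcal H)=\inf_{\text{rules}}\ \sup_{G\in\mathcal H}L(G).$$

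The minimax ratio $R_n(\mathcal H)$ is nonincreasing in $n$. The rule $T=\infty$ shows that it is at most $\kappa$. Our main problem is to find $R_n(\mathcal G)$.

We also consider two kinds of prior knowledge. For a nonempty interval $I\subset(0,\infty)$, possibly a single point, let

$$\mathcal G_I=\{G\in\mathcal G:\mu\in I\},\qquad K=\kappa-(\kappa-1)\frac{\inf I}{\sup I}.$$

Thus $K=\kappa$ for $\mathcal G$ itself, and $K=1$ for a known mean. Let $\mathcal N$ consist of those $G\in\mathcal G$ that are new better than used in expectation, that is, $G\le F$. This class contains the distributions with increasing failure rate.

### 1.4. Method of solution.

Very short lives occupy little time, so residual lives scarcely reveal them. Yet each one incurs the cost of a failure. Lemma 2.2 deduces that the worst-case ratio of a rule over $\mathcal G$ is at least $E_G[1/F(T)]$, for every $G$. A good rule must control this quantity as well as its cost under $G$.

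Put

$$k=\sqrt\kappa,\qquad R=\frac{1+k}{2}.$$

If $F$ were known, we would proceed as follows. Among the ages with $F(t)\le1/R$, maximize $f(t)/(1-F(t))$, the reciprocal of the mean remaining life at age $t$. Use that age with probability

$$(R-1)\frac{F(t)}{1-F(t)},$$

and otherwise wait for failure. This makes $E[1/F(T)]=R$, and the algebra of chapter 4 bounds the cost ratio by $R$ as well. The prescription does not use $f(0)$. We carry it out with a histogram whose cell boundaries are order statistics.

### 1.5. Summary and results.

Chapter 2 contains the lower bounds, and chapters 3 and 4 contain the rules. Chapter 5 combines them. Theorem 5.2 is formula (i) of the abstract. Theorem 5.3 is the trade-off (ii), for every class $\mathcal G_I$. Theorem 5.5 treats a known mean and the class $\mathcal N$.

Earlier work on residual lives concerns estimation. Cox (1969) proposed estimating $G$ through $f/f(0)$, and Watelet proved strong consistency for a monotonized histogram. Woodroofe and Sun (1993), Kulikov and Lopuhaä (2006), and Balabdaoui et al. (2011) studied the estimation of $f(0)$ for a fixed density. Gill and Keiding (2010) review related sampling schemes.

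Nonparametric choice of a replacement age has been studied with complete lifetimes by Arunkumar (1972) and Bergman (1979). Frees and Ruppert (1985) learn the age while the system operates, and Ganesaraman and Kulkarni (2026) study such learning for block replacement. We know of no earlier minimax result for choosing a policy from residual lives.

Several ideas have precedents. Hiding a perturbation from every finite sample goes back to Bahadur and Savage (1956); see Donoho (1988) for functionals of a density. Trade-offs between consistency and robustness are studied for online algorithms by Purohit, Svitkina and Kumar (2018). Our localized alternatives in 2.6 resemble those used for posted prices by Kleinberg and Leighton (2003).

### 1.6. Notation.

Fix $\kappa_0>1$ and assume $\kappa\ge\kappa_0$ throughout. The letters $a$ and $C$ denote positive constants that depend only on $\kappa_0$ and may change from line to line. In particular $ak\le R-1\le k$. Constants with subscripts also depend only on $\kappa_0$. We write $\bar L$ for the supremum of $L(G)$ over the class under discussion. Ties in a maximization or minimization are resolved in favour of the smallest index.

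## 2. Lower bounds.

### 2.1. Introduction.

We use two tools. If $f$ and $g$ are densities, with $g>0$ wherever $f>0$, the Cauchy–Schwarz inequality gives, for every rule and Borel set $B$,

$$\text{(i)}\qquad P_f(T\in B)^2\le\Big(\int f^2/g\Big)^nP_g(T\in B).$$

For $0<q<1$, let $H_q$ be the distribution of $q+(1-q)Y$, where $Y$ is standard exponential. Its mean is 1. When $G=H_q$, we have $F(t)=t$ on $[0,q]$ and

$$\text{(ii)}\qquad 0\le F-G\le q\bar G,$$

with equality on the right for $t\ge q$. Hence $x=1-G/F$ takes values in $[0,1]$, and

$$\text{(iii)}\qquad \bar G/F\ge x/q,\qquad c\ge x/q+\kappa(1-x),$$

again with equality for $t\ge q$. Also $c^*\le c(q)=1/q$.

**Lemma 2.2.** Let $G$ have mean $\mu$, let $0<\theta\le1$, and suppose that $\mu,\theta\mu\in I$. Over $\mathcal G_I$, every rule satisfies

$$\bar L\ge E_G\,\frac{\kappa-(\kappa-1)\theta\bar G(T)}{\kappa F(T)} .$$

Over $\mathcal G$, every rule satisfies $\bar L\ge E_G[1/F(T)]$ for every $G$.

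*Proof.* For $0<\varepsilon<\mu$, let $G_\varepsilon$ be the mixture of $G$, with weight $\theta$, and a point mass at $\varepsilon$. Its mean $\mu_\varepsilon=\theta\mu+(1-\theta)\varepsilon$ belongs to $I$. Since $f_\varepsilon\ge(\theta\mu/\mu_\varepsilon)f$ and $c_\varepsilon^*\le\kappa$,

$$\bar L\ge(\theta\mu/\mu_\varepsilon)^n\,E_G\,c_\varepsilon(T)/\kappa .$$

For each $t\in(0,\infty]$, we have $\bar G_\varepsilon(t)\to\theta\bar G(t)$ and $F_\varepsilon(t)\to F(t)$ as $\varepsilon\to0$. Fatou's lemma gives the first assertion. Letting $\theta\downarrow0$ gives the second. □

**Lemma 2.3.** Let $\mu,\theta\mu\in I$, with $0<\theta\le1$. Let $A,B\ge1$ satisfy $AB=\kappa-(\kappa-1)\theta$. Take $G=H_{A/\kappa}$, rescaled to have mean $\mu$, and put $x=1-G/F$. Then, for every rule, with $\bar L$ taken over $\mathcal G_I$,

$$c/c^*\ge x+(1-x)A,\qquad \bar L\ge E_G[x(T)B+1-x(T)].$$

*Proof.* Here $q=A/\kappa<1$. The first inequality follows from 2.1(iii) and $c^*\le1/q$. The numerator in lemma 2.2 equals $AB\,\bar G+\kappa G$, so 2.1(iii) also gives the second. □

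**Proposition 2.4.** For every $n\ge1$, $R_n(\mathcal G)\ge a\kappa n^{-1/3}$.

*Proof.* Put $q=n^{-1/3}/2$, and let the subscript 0 refer to $H_q$. If $F_0(t)\ge2q$, then $G_0(t)\ge F_0(t)/2$ by 2.1(ii), and so $c_0(t)/c_0^*\ge\kappa q/2$. Therefore

$$\text{(i)}\qquad P_0\big(F_0(T)\ge2q\big)\le4\bar Ln^{1/3}/\kappa .$$

For $0<p\le q$ and $\delta>0$, consider the density

$$f=\frac{f_0+\delta\,1_{[0,p)}}{1+\delta p}.$$

The corresponding $G$ vanishes on $[0,p)$, so $c^*\le1/F(p)$. If $p\le F_0(t)\le(2+\delta)p$, then $G(t)\ge\delta/(1+\delta)$ and $F(t)\le2F(p)$. For these $t$, it follows that $c(t)/c^*\ge\kappa\delta/(2+2\delta)$. Moreover,

$$\int f_0^2/f=(1+\delta p)\Big(1-\frac{\delta p}{1+\delta}\Big)\le1+\frac{p\delta^2}{1+\delta}.$$

Thus, whenever $p\delta^2/(1+\delta)\le1/n$, inequality 2.1(i) gives

$$\text{(ii)}\qquad P_0\big(p\le F_0(T)\le(2+\delta)p\big)^2\le2e(1+1/\delta)\bar L/\kappa .$$

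Take $\delta=1/(np)$ and let $p\to0$. This yields $P_0(F_0(T)\le1/n)\le C(\bar L/\kappa)^{1/2}$.

Next take $\delta=(np)^{-1/2}$, for those $p=q,q/2,q/4,\dots$ that are at least $1/(2n)$. The intervals $[p,2p]$ cover $[1/n,2q]$. By (ii), the probability that $F_0(T)$ lies in one of them is at most

$$C(\bar L/\kappa)^{1/2}\sum_p(np)^{1/4}\le C(\bar Ln^{1/3}/\kappa)^{1/2}.$$

Together with (i), these bounds give $1\le C\sqrt y+4y$ for $y=\bar Ln^{1/3}/\kappa$. Hence $y\ge a$. □

**Proposition 2.5.** There is a constant $C_1$ such that $R_n(\mathcal G)\ge R+a\kappa n^{-1/3}$ whenever $n\ge C_1k^3$.

*Proof.* Consider a rule with $\bar L<\infty$, and put

$$h=n^{-1/3},\qquad q=1/k,\qquad \eta=\frac{\bar L-R}{R-1}.$$

Taking $C_1$ large makes $kh$ as small as required. It suffices to prove $\eta\ge akh$.

(1) Suppose that $G$ vanishes on $[0,\tau)$ and that $p=F(\tau)\in(1/\kappa,1)$. Then $E_G[p\,c(T)]\le\bar L$, and $E_G[1/F(T)]\le\bar L$ by lemma 2.2. Direct calculation gives

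$$\frac p{1-p}\Big(\frac1F-1\Big)+\frac{pc-1}{\kappa p-1}=1+\frac{p(\kappa-1)}{\kappa p-1}\,W,\qquad W=\frac1F\Big(\frac{1-F}{1-p}-\bar G\Big).$$

The coefficient of $W$ is at least 1. Consequently, if $W\ge0$,

$$\text{(i)}\qquad 1+E_GW(T)\le(\bar L-1)\varphi(p),\qquad \varphi(p)=\frac p{1-p}+\frac1{\kappa p-1}.$$

We have $\varphi(q)=1/(R-1)$, $\varphi'(q)=0$, and $\varphi''\le Ck$ on $[q-h,q]$. So the right side of (i) equals $1+\eta$ at $p=q$. It is at most $(1+\eta)(1+Ck^2h^2)$ for $p\in[q-h,q]$.

(2) Define a distribution with mean 1 by

$$\bar G_0(t)=1\quad(t<q),\qquad \bar G_0(t)=\tfrac12\exp\Big(-\frac{t-q}{2(1-q)}\Big)\quad(t\ge q).$$

Apply (1) with $\tau=p=q$. For $t\ge q$ we have $1-F_0=2(1-q)\bar G_0$. Hence $W_0\ge0$ everywhere, and $W_0\ge kh$ on $(0,q-h)$. By (i),

$$P_0(T<q-h)\le\eta/(kh).$$

For $t\ge q$ we also have $c_0(t)\ge\kappa$, because $(\kappa-1)/(2(1-q))=k(k+1)/2\le\kappa$. Since $c_0^*\le k$, this gives $1+(k-1)P_0(T\ge q)\le\bar L$, that is,

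$$P_0(T\ge q)\le(1+\eta)/2 .$$

If $\eta>kh/8$, the proof is finished. Otherwise $P_0(q-h\le T<q)\ge1/4$.

(3) Put $\delta=2h/(1-q)\le1/2$ and $\bar G_1=\bar G_0-\delta1_{[q-h,q)}$. This distribution has mean $1-\delta h$, and

$$\int f_0^2/f_1=(1-\delta h)\Big(1+\frac{\delta h}{1-\delta}\Big)\le1+2h\delta^2\le1+C/n .$$

By 2.1(i), $P_1(q-h\le T<q)\ge a$.

Apply (1) with $\tau=q-h$ and $p=(q-h)/(1-\delta h)\in[q-h,q]$. We have

$$\frac{1-F_1(t)}{1-p}=\frac{\int_t^\infty\bar G_1}{\int_{q-h}^\infty\bar G_1},$$

and the denominator lies between $1-q$ and $1-q+h$. The quotient is therefore at least 1 on $(0,q-h)$, at least $1-\delta/2$ on $[q-h,q)$, and at least $\bar G_1$ on $[q,\infty]$. Since $F_1(q)\le q$, we get $W_1\ge0$ everywhere and $W_1\ge kh$ on $[q-h,q)$. Now (i) gives

$$akh\le\eta+Ck^2h^2 .$$

For small $kh$, this proves $\eta\ge akh$. □

**Proposition 2.6.** For every $\mu>0$ and $n\ge\kappa^4$,

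$$R_n(\mathcal G_{\{\mu\}}\cap\mathcal N)\ge1+a\kappa(\log n/n)^{1/3}.$$

*Proof.* Rescale so that $\mu=1$. Since $R_n$ is nonincreasing, we may assume that $n$ exceeds a large constant. Let $q=1/\kappa$ and $G_0=H_q$. By 2.1(iii), $c_0\ge\kappa$, with equality for $t\ge q$.

Put $h=a_0(\log n/n)^{1/3}$, with $a_0$ small. Because $n\ge\kappa^4$, the interval $[q,2q]$ contains at least $n^{1/13}$ disjoint intervals of the form $\Delta=[\tau,\tau+h)$. Choose one with $P_0(T\in\Delta)\le n^{-1/13}$. Obtain $G_1$ by moving all the mass of $G_0$ in $\Delta$ to its conditional mean $\tau'$.

The mean is unchanged. Outside $\Delta$ we have $G_1=G_0$ and $F_1=F_0$, hence $c_1\ge\kappa$. On $[q,2q]$, both $f_0$ and the density of $G_0$ lie between $a$ and $C$. Consequently

$$\tau'-\tau\ge ah,\qquad |f_1-f_0|=|G_1-G_0|\le Ch\,1_\Delta .$$

On $\Delta$ we have $F_0-G_0=q\bar G_0\ge aq$, and $h/q$ is small. Thus $G_1\in\mathcal N$. Letting $t\uparrow\tau'$ and using $F_0(\tau)\le2/\kappa$, we obtain

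$$c_1^*\le\frac{\kappa F_0(\tau)}{F_0(\tau)+(\tau'-\tau)f_0(\tau)}\le\frac{\kappa}{1+a\kappa h}.$$

Finally, $(\int f_1^2/f_0)^n\le e^{Cnh^3}\le n^{1/20}$ if $a_0$ is small. By 2.1(i), $P_1(T\in\Delta)\le1/2$. Therefore $L(G_1)\ge1+a\kappa h/2$. □

### 2.7. Remarks.

A. The lower bounds over $\mathcal G_I$ remain true if only continuous $G$ are allowed. Multiply the lifetime by an independent variable $V$ that has a density on $(1-\varepsilon,1+\varepsilon)$, has mean 1, and satisfies $P(V\le1)\ge1-\varepsilon$. The resulting $G_\varepsilon$ is continuous, has the same mean, and converges to $G$ at every point. Hence $c_\varepsilon\to c$ pointwise and $\limsup c_\varepsilon^*\le c^*$. Fatou's lemma gives $\liminf L(G_\varepsilon)\ge L(G)$.

B. If the data were $n$ complete lifetimes, the minimax ratio over $\mathcal G$ would be exactly $\kappa$ for every $n$. Indeed, suppose that $P_G(T\le b)>0$ for some $G$ and some $b<\infty$. Mix $G$ equally with a point mass at $y$. The event $T\le b$ keeps probability at least $2^{-n}P_G(T\le b)$, and on it the cost per unit time is at least $1/b$. Waiting for failure costs at most $2\kappa/y$, so letting $y\to\infty$ gives $\bar L=\infty$. Only the rule $T=\infty$ remains, and its ratio at a constant lifetime is $\kappa$. For our class of rules, residual lives thus give a guarantee that complete lifetimes cannot give.

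## 3. A histogram rule for bounds on the mean.

### 3.1. Introduction.

This chapter and the next use the same kind of histogram. The variables $U_{(i)}=F(X_{(i)})$ are uniform order statistics. Given an integer $m$, put

$$w=\frac m{n+1},\qquad q_j=jw,\qquad t_j=X_{(jm)},\qquad u_j=F(t_j),$$

with $t_0=0$. When $(j+1)m\le n$, define

$$\hat f_j=\frac w{t_{j+1}-t_j},\qquad D_j=\frac{u_{j+1}-u_j}{w},\qquad z_j=\frac1{t_{j+1}-t_j}\int_{t_j}^{t_{j+1}}\bar G .$$

Then

$$\text{(i)}\qquad \hat f_j=\lambda z_j/D_j,\qquad \bar G(t_{j+1})\le z_j\le\bar G(t_j).$$

We need some standard bounds. If $D$ is a sum of $l$ uniform spacings divided by its mean $l/(n+1)$, then

$$\text{(ii)}\qquad E|D-1|^4\le Cl^{-2},\qquad P(|D-1|>y)\le2e^{-aly^2}\quad(0\le y\le1),$$

and $ED^{-2}\le C$ for $l\ge3$. To see this, represent the spacings as independent exponential variables divided by their sum. Then $D$ is the conditional expectation, given the spacings, of an average of $l$ standard exponentials. Jensen's inequality transfers the moment and Chernoff bounds for that average to $D$.

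**Lemma 3.2.** Let $r,s,K\ge1$. The following statements are equivalent.

(a) $\sqrt{rs}+\sqrt{(r-1)(s-1)}\ge\sqrt K$.

(b) Whenever $A,B\ge1$ and $AB\le K$, some $x\in[0,1]$ satisfies

$$x+(1-x)A\le s,\qquad xB+1-x\le r .$$

If (a) fails, then (b) fails for a pair with $AB=K$.

*Proof.* If $A\le s$, take $x=0$. If $B\le r$, take $x=1$. Otherwise, solving the two inequalities shows that $x$ exists exactly when

$$(A-s)(B-r)\le(r-1)(s-1).$$

The Cauchy–Schwarz inequality gives $\sqrt{rs}+\sqrt{(A-s)(B-r)}\le\sqrt{AB}$, with equality when $A/s=B/r$. Thus (a) implies (b). If (a) fails, take $A/s=B/r=\sqrt{K/(rs)}>1$. □

### 3.3. Procedure.

Let $I$ and $K$ be as in 1.3, and let $1\le s\le r$ satisfy 3.2(a). For $n\ge2$, take

$$m=\lceil C_2n^{2/3}(\log n)^{1/3}\rceil,\qquad N=\lfloor n/m\rfloor-1,$$

where $C_2$ is large. If $N<1$, put $T=\infty$. Otherwise proceed as follows.

(1) Put $\ell_1=1/\inf I$, which may be infinite, and

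$$g_j=\min(\hat f_j,\ell_1),\qquad \ell_0=\max(1/\sup I,\ g_0,\dots,g_N).$$

(2) For $\ell\in[\ell_0,\ell_1]$, define

$$\hat c_\ell(j)=\frac{\kappa-(\kappa-1)g_j/\ell}{q_j}\quad(1\le j\le N),\qquad \hat c_\ell(\infty)=\kappa .$$

Let $j_0$ minimize $\hat c_{\ell_0}$ and let $j_1$ minimize $\hat c_{\ell_1}$.

(3) Put

$$A=\frac{\hat c_{\ell_0}(j_1)}{\hat c_{\ell_0}(j_0)},\qquad B=\frac{\hat c_{\ell_1}(j_0)}{\hat c_{\ell_1}(j_1)},$$

and take the least $x$ supplied by lemma 3.2. Choose $T=t_{j_0}$ with probability $x$, and $T=t_{j_1}$ otherwise. Here $t_\infty=\infty$.

Step (3) is legitimate. Since $g_j\le\ell_0$, we have

$$\text{(i)}\qquad 1\le\hat c_\ell/\hat c_{\ell_0}\le\kappa-(\kappa-1)\ell_0/\ell\le K,$$

and hence $AB\le K$.

**Proposition 3.4.** There is a constant $a_1$ with the following property. If $\kappa w\le a_1$, then procedure 3.3 satisfies, for every $G\in\mathcal G_I$,

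$$L(G)\le(1+C\kappa w)\min\{r,\ s(1+\kappa\omega)\},\qquad \omega=\sup\{G(t):F(t)\le2w\}.$$

*Proof.* Let $\Omega$ be the event that $|D_j-1|\le w$ for all $j\le N$. If $C_2$ is large, 3.1(ii) gives $P(\Omega^c)\le Cn^{-2}$. Since $c(T)\le\kappa/u_1$ and $Eu_1^{-2}\le Cw^{-2}$, the complement of $\Omega$ contributes at most $C\kappa w$ to $L(G)$.

Now work on $\Omega$, and put $\ell=\max(\lambda,\ell_0)\in[\ell_0,\ell_1]$. By 3.1(i),

$$\frac{\lambda z_j}{1+w}\le g_j\le\frac{\lambda z_j}{1-w},\qquad \lambda\le\ell\le\frac\lambda{1-w}.$$

Thus $|g_j/\ell-z_j|\le Cw$. Also $|u_j/q_j-1|\le w$. Define

$$\tilde c(j)=\frac{\kappa-(\kappa-1)z_j}{u_j},\qquad \tilde c(\infty)=\kappa .$$

All numerators are at least 1, so $\tilde c$ and $\hat c_\ell$ agree within a factor $1+C\kappa w$. By 3.1(i), $c(t_j)\le\tilde c(j)$.

Conversely, suppose that $c(t)<\kappa$. Then $F(t)>1/\kappa>u_2$. Let $j\ge1$ be the largest index not exceeding $N$ with $t_{j+1}\le t$. We have $z_j\ge\bar G(t)$ and $u_j\ge F(t)-Cw$. Hence $\tilde c(j)\le(1+C\kappa w)c(t)$. It follows that

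$$\text{(i)}\qquad c(t_j)\le(1+C\kappa w)\hat c_\ell(j)\ \text{ for all }j,\qquad \min\hat c_\ell\le(1+C\kappa w)c^* .$$

Write $\langle\cdot\rangle$ for the average over the randomization in step (3). By construction,

$$\langle\hat c_{\ell_0}\rangle\le s\min\hat c_{\ell_0},\qquad \langle\hat c_{\ell_1}\rangle\le r\min\hat c_{\ell_1}.$$

The function $\hat c_\ell$ is affine in $1/\ell$, so it is a convex combination of $\hat c_{\ell_0}$ and $\hat c_{\ell_1}$. Since $s\le r$, we obtain $\langle\hat c_\ell\rangle\le r\min\hat c_\ell$.

Finally, $1-\ell_0/\ell\le1-g_0/\ell\le G(t_1)+Cw\le\omega+Cw$. By 3.3(i),

$$\langle\hat c_\ell\rangle\le s(1+\kappa\omega+C\kappa w)\min\hat c_\ell .$$

Combining these two bounds with (i) completes the proof. □

## 4. A histogram rule with the optimal remainder.

### 4.1. Introduction.

For the class $\mathcal G$, proposition 3.4 reaches the limit $R$, but its remainder is too large in both $n$ and $\kappa$. We now implement the prescription of 1.4 with three modifications. A preliminary test handles the case in which $c^*$ is much smaller than $k$. A small change in the criterion removes the logarithm caused by searching many cells. A second sample decides between the selected cell and the last one.

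Put

$$\varepsilon=\frac{R-1}{4R},\qquad \rho=\frac1{1-2\varepsilon}=\frac{2R}{R+1},\qquad p_0=\frac{R+1}{3R-1},\qquad \delta=\frac{R-1}\kappa .$$

Then $1<\rho<2$ and $a/k\le\delta\le1$. Each of $\varepsilon$, $1-p_0$ and $p_0-1/R$ is at least $a$.

**Lemma 4.2.** Let $t\in(0,\infty]$, $p=F(t)$ and $z=\bar G(t)$.

(a) $\displaystyle \kappa-(k-1)^2\frac z{1-1/R}\le c(t)$.

(b) If $p\le p_0$, then $\displaystyle \kappa-(k-1)^2\frac{z^\rho}{1-p}\le c(t)$.

*Proof.* The left side of (a) is $\kappa-(\kappa-1)z=p\,c(t)$. For (b), the inequality $z^\rho\ge1-\rho(1-z)$ gives

$$c(t)-\kappa+\frac{(k-1)^2z^\rho}{1-p}\ge\frac{(kp-1)^2}{p(1-p)}+(1-z)\Big[\frac{\kappa-1}p-\frac{\rho(k-1)^2}{1-p}\Big].$$

The bracket is nonnegative exactly when $p\le p_0$. □

### 4.3. Procedure.

We use two independent samples of size $n\ge C_3k^3$, where $C_3$ is large. The notation of 3.1 refers to the first sample, with

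$$m=\lceil n^{2/3}\rceil,\qquad N=\lfloor1/(Rw)\rfloor .$$

Thus $n^{-1/3}/2\le w\le2n^{-1/3}$ and $1/m\le4w^2$. For large $C_3$ we also have $m\ge9$, $Rw\le1$, $1/R+2w\le p_0$ and $(N+1)m\le n$.

(1) Put $l_0=\lceil2(n+1)/R\rceil$. Examine those $l=l_0,2l_0,4l_0,\dots$ with $2l\le n$, if there are any. At the first $l$ for which

$$X_{(2l)}-X_{(l)}\le(1+\delta)X_{(l)},$$

put $T=X_{(l)}$ and stop. If there is no such $l$, continue.

(2) Let $J$ maximize $\hat f_j/(1-q_j)^{1-\varepsilon}$ over $0\le j\le N$.

(3) Let $\tilde f_j$ be the proportion of the second sample in $[t_j,t_{j+1})$, divided by the length of that interval. Let $M$ maximize $\tilde f_j/(1-q_j)$ over $j\in\{J,N\}$.

(4) Choose $T=t_M$ with probability $\alpha=(R-1)q_M/(1-q_M)$, and $T=\infty$ otherwise.

Since $q_M\le1/R$, we have $\alpha\le1$. If $M=0$, then $T=\infty$.

Let $S$ be the event that step (1) stops. In this chapter, $\Omega$ denotes the event

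$$\max_{j\le N}|D_j-1|\le\tfrac12,\qquad \max_{i\le n}\Big|U_{(i)}-\frac i{n+1}\Big|\le w .$$

Applying 3.1(ii) to each term gives $P(\Omega^c)\le Cn\,e^{-an^{1/3}}\le Cw^4$. Always $T\ge t_1$, so the Cauchy–Schwarz inequality gives

$$\text{(i)}\qquad E[c(T);\Omega^c]\le\kappa E[1/u_1;\Omega^c]\le C\kappa w .$$

**Lemma 4.4.** For every $G\in\mathcal G$,

(a) $E[(c(T)/c^*-R)^+;\,S\cap\Omega]\le C\kappa w$;

(b) $P(S^c)\le C(c^*/k)^2$.

*Proof.* The variable $\Theta_l=(U_{(2l)}-U_{(l)})/U_{(l)}$ is a ratio of two independent gamma variables of shape $l\ge m\ge9$. Hence $E|\Theta_l-1|^4\le Cl^{-2}$.

(a) Suppose that $\Omega$ occurs and that step (1) chooses $T=X_{(l)}$. Then $F(T)\ge2/R-w\ge1/R$. For $t\ge T$, it follows that $c(T)/c(t)\le1/F(T)\le R$.

For $t<T$, use $1/c(t)\le F(t)\le\lambda t$ and

$$F(T)-Tf(T)=\lambda\int_0^T\big(G(T)-G(y)\big)dy\ge\lambda t\big(G(T)-G(t)\big).$$

These give

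$$\frac{c(T)}{c(t)}\le1+\kappa\frac{F(t)(G(T)-G(t))}{F(T)}\le1+\kappa\Big(1-\frac{Tf(T)}{F(T)}\Big).$$

Since $f$ is nonincreasing, the stopping condition implies $Tf(T)/F(T)\ge\Theta_l/(1+\delta)$. As $1+\kappa\delta=R$, we conclude that $c(T)/c^*\le R+\kappa|\Theta_l-1|$. Finally, summing over the values of $l$ in step (1),

$$\sum_lE|\Theta_l-1|\le Cl_0^{-1/2}\le C\sqrt{k/n}\le Cw .$$

(b) We may assume that $c^*/k$ is smaller than a suitable constant. Choose $t$ with $c(t)\le2c^*$, and put $p=F(t)$. Then

$$p\ge\frac1{2c^*},\qquad G(t)\le\frac{2c^*}\kappa\le\frac\delta4 .$$

Since $l_0/(n+1)\le6/k\le p/4$, one of the values in step (1) satisfies $p/8<l/(n+1)\le p/4$.

Suppose that $U_{(2l)}<p$ and $\Theta_l\le1+\delta/2$. Then $f$ lies between $\lambda(1-\delta/4)$ and $\lambda$ on $[0,X_{(2l)}]$. Therefore

$$\frac{X_{(2l)}-X_{(l)}}{X_{(l)}}\le\frac{1+\delta/2}{1-\delta/4}\le1+\delta,$$

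and $S$ occurs. The fourth-moment bounds now give

$$P(S^c)\le C(l\delta^2)^{-2}\le C(c^*k^2/n)^2\le C(c^*/k)^2 .\qquad\square$$

**Lemma 4.5.** Carry out steps (2)–(4) regardless of step (1). Let $\Gamma$ be the resulting conditional expectation of $c(T)$ given both samples. For every $G\in\mathcal G$,

$$\big\|(\Gamma/c^*-R)^+1_\Omega\big\|_{L^2}\le C\kappa w\,(1+k/c^*).$$

*Proof.* Fix a competing age $t\in(0,\infty]$. Put $p=F(t)$, $z=\bar G(t)$ and

$$h_j=\frac{z_j}{1-q_j}\le C\qquad(0\le j\le N).$$

(1) *The random errors.* For nonrandom $y\in[0,1]$, define

$$\nu(y)=\max_{j\le N}\big(2|D_j-1|-\varepsilon|q_j-y|\big)^+ .$$

By 3.1(ii), the $j$-th term has second moment at most $C\min\{m^{-1},\,m^{-2}(q_j-y)^{-2}\}$. Summing over $j$ gives $E\nu(y)^2\le C/m+C/(mw)^2\le Cw^2$.

Also put

$$V=\max_{1\le j\le N}\Big|\frac{q_j}{u_j}-1\Big|,\qquad \xi=\max_{j\in\{J,N\}}\Big|\frac{\tilde f_j}{\lambda z_j}-1\Big| .$$

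On $\Omega$ we have $u_j\ge q_j/2$, so $E[V^4;\Omega]\le C\sum_j(jm)^{-2}\le Cw^4$. Given the first sample, $\tilde f_j/(\lambda z_j)$ has mean 1 and variance at most $1/(nwD_j)$. Hence $E[\xi^2;\Omega]\le Cw^2$. Altogether,

$$\text{(i)}\qquad \Xi=w+\nu(0)+\nu(p)+V+\xi\quad\text{satisfies}\quad E[\Xi^2;\Omega]\le Cw^2 .$$

From now on we work on $\Omega$.

(2) *The selected cell.* Suppose that $i\le N$ and $|q_i-y|\le3w$, where $y$ is 0 or $p$. Put $v_j=-\log(1-q_j)$ and $\zeta=2\nu(y)+6w$. For all $j\le N$,

$$|\log D_j|\le2|D_j-1|\le\zeta/2+\varepsilon|v_j-v_i| .$$

The definition of $J$ and 3.1(i) therefore give

$$\log z_J+(1-\varepsilon)v_J\ge\log z_i+(1-\varepsilon)v_i-\varepsilon|v_J-v_i|-\zeta .$$

If $J\ge i$, this says that $h_J\ge e^{-\zeta}h_i$. If $J<i$, multiplication by $\rho$ gives

$$\rho\log z_J+v_J\ge\rho\log z_i+v_i-\rho\zeta .$$

Since $z_j^\rho\le z_j$, in both cases $h_J\ge e^{-2\zeta}z_i^\rho/(1-q_i)$.

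Step (3) ensures that $h_M\ge(1-2\xi)\max(h_J,h_N)$. We conclude that

$$\text{(ii)}\qquad h_M\ge h_N-C\Xi,\qquad h_M\ge\frac{z_i^\rho}{1-q_i}-C\Xi,\qquad h_M\ge(1-C\Xi)z_0 .$$

The last inequality uses $i=0$ and $y=0$, for which $J\ge i$ is automatic.

(3) *Its cost.* If $M\ge1$, then $c(t_M)\le(\kappa-(\kappa-1)z_M)/u_M$. Substitute this in $\Gamma=(1-\alpha)\kappa+\alpha c(t_M)$. Since $\alpha/q_M\le R$ and $(R-1)(\kappa-1)=R(k-1)^2$, we obtain

$$\text{(iii)}\qquad \Gamma\le R\big[\kappa-(k-1)^2h_M\big]+R\kappa V .$$

This also holds for $M=0$, because then $\Gamma=\kappa$ and $h_0\le1$.

(4) *Comparison with $t$.* There are three cases.

Case $t\ge t_{N+1}$. Here $z_N\ge z$ and $q_N\ge1/R-w$. By (ii), $h_M\ge z/(1-1/R)-C\Xi$. By (iii) and lemma 4.2(a),

$$\text{(iv)}\qquad \Gamma\le Rc(t)+Ck\kappa\,\Xi .$$

Case $t_{i+1}\le t<t_{i+2}$, with $0\le i<N$. Here $z_i\ge z$ and $q_i\le p\le q_i+3w\le p_0$. By (ii), $h_M\ge z^\rho/(1-p)-C\Xi$. Thus (iv) follows from (iii) and lemma 4.2(b).

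Case $t<t_1$. Here $1/c(t)\le p\le u_1\le2w$. If $M=0$, then $\Gamma/c(t)\le2\kappa w$. If $M\ge1$, the last inequality of (ii) gives $z_M/z_0\ge1-1/R-C\Xi$. Since $\bar G\ge z_M$ on $[0,t_1]$,

$$p(z-z_M)\le\lambda\int_0^{t_1}(\bar G-z_M)=u_1\Big(1-\frac{z_M}{z_0}\Big)\le2w\Big(\frac1R+C\Xi\Big).$$

Also $\alpha/u_M\le2R$, so

$$\Gamma\le\kappa+2R\big[\kappa-(\kappa-1)z_M\big]\le\kappa+2Rp\,c(t)+2R\kappa(z-z_M).$$

Divide by $c(t)\ge1/p$ and use $Rw\le1$. The result is $\Gamma/c(t)\le C\kappa\Xi$.

In all three cases, $(\Gamma/c(t)-R)^+\le C\kappa(1+k/c^*)\Xi$. Apply (i), whose constant does not depend on $t$. Monotone convergence along a sequence with $c(t)\downarrow c^*$ finishes the proof. □

**Proposition 4.6.** Procedure 4.3 satisfies $L(G)\le R+C\kappa n^{-1/3}$ for every $G\in\mathcal G$.

*Proof.* Split the expectation over $\Omega^c$, $\Omega\cap S$ and $\Omega\cap S^c$. Use 4.3(i) on the first event and lemma 4.4(a) on the second. On the third, use lemma 4.5 and the Cauchy–Schwarz inequality. This gives

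$$L(G)\le R+C\kappa w+C\kappa w\,(1+k/c^*)\,P(S^c)^{1/2}.$$

By lemma 4.4(b), the last term is at most $C\kappa w$. □

## 5. Application to renewal processes.

### 5.1. Introduction.

We return to the setting of 1.2 and 1.3, with $n$ denoting the total number of residual lives. Recall that $\kappa\ge\kappa_0>1$ and that $a$ and $C$ depend only on $\kappa_0$.

**Theorem 5.2.** For every $n\ge1$,

$$a\kappa n^{-1/3}\le R_n(\mathcal G)-\frac{1+\sqrt\kappa}2\le C\kappa n^{-1/3}.$$

*Proof.* For $n\ge C_1k^3$, the lower bound is proposition 2.5. For smaller $n$, apply that proposition at sample size $\lceil C_1k^3\rceil$. Monotonicity gives $R_n-R\ge aR$, and hence $R_n-R\ge aR_n$. Proposition 2.4 then gives the lower bound.

For the upper bound, put $n'=\lfloor n/2\rfloor$. If $n'\ge C_3k^3$, apply proposition 4.6 to two subsamples of size $n'$. Otherwise put $\kappa'=(n'/C_3)^{2/3}<\kappa$. If $\kappa'<\kappa_0$, then $n$ is bounded, and the rule $T=\infty$ suffices. If $\kappa'\ge\kappa_0$, use procedure 4.3 designed for the failure cost $\kappa'$. The two cost functions satisfy $c_{\kappa'}\le c_\kappa\le(\kappa/\kappa')c_{\kappa'}$. The ratio for $\kappa$ is therefore at most

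$$\frac\kappa{\kappa'}\Big(\sqrt{\kappa'}+C\kappa'(n')^{-1/3}\Big)\le C\kappa n^{-1/3}.\qquad\square$$

In particular, for large $\kappa$, a sample of order $\kappa^{3/2}$ is necessary and sufficient to come within a fixed factor of the limiting guarantee.

**Theorem 5.3.** Fix $\kappa>1$ and a nonempty interval $I\subset(0,\infty)$, and let $K=\kappa-(\kappa-1)\inf I/\sup I$.

(a) Let $1\le s\le r$. There is a sequence of rules satisfying

$$\limsup_nL_n(G)\le s\quad\text{for every }G\in\mathcal G_I,\qquad \limsup_n\ \sup_{G\in\mathcal G_I}L_n(G)\le r$$

if and only if $\sqrt{rs}+\sqrt{(r-1)(s-1)}\ge\sqrt K$.

(b) $R_n(\mathcal G_I)$ decreases to $(1+\sqrt K)/2$.

*Proof.* (a) Sufficiency follows from proposition 3.4. Indeed $w\to0$, and $\omega\to0$ for each fixed $G$ because $G(0+)=0$.

Suppose that the inequality fails. Choose $\mu,\theta\mu\in I$ so that it still fails with $K'=\kappa-(\kappa-1)\theta$ in place of $K$. Lemma 3.2 supplies $A,B\ge1$ with $AB=K'$ for which no admissible $x$ exists. If the rules existed, lemma 2.3 would make every limit point of $E_G\,x(T_n)$ admissible. This is a contradiction.

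(b) Take $s=r$ in (a). The condition becomes $2r-1\ge\sqrt K$. □

**Corollary 5.4.** Suppose that $c(T_n)\to c^*$ in probability for every continuous $G\in\mathcal G$. Then

$$\liminf_n\ \sup_{G\in\mathcal G}L_n(G)\ge\kappa .$$

*Proof.* Apply lemma 2.3 with $A>1$. Its first inequality forces $x(T_n)\to1$ in probability. Its second then shows that the lower limit is at least $B$. Let $A\downarrow1$ and $\theta\downarrow0$. □

The corollary covers the natural rule based on Watelet's estimator $\tilde G_n$. Under the partition conditions of theorem 5.3(a) of that thesis, $\tilde G_n\to G$ uniformly with probability one for continuous $G$. If $F_n$ is the empirical distribution function, then $F_n/(1+(\kappa-1)\tilde G_n)\to1/c$ uniformly. Any age that maximizes this estimate to within $o(1)$ therefore satisfies the hypothesis of the corollary.

**Theorem 5.5.** Let $\mathcal H$ be the class $\mathcal G_{\{\mu\}}$ of distributions with a given mean, the class $\mathcal N$, or their intersection. For $n\ge\kappa^4$,

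$$a\kappa\Big(\frac{\log n}n\Big)^{1/3}\le R_n(\mathcal H)-1\le C\kappa\Big(\frac{\log n}n\Big)^{1/3}.$$

*Proof.* The lower bound is proposition 2.6. For the upper bound we may assume that $n$ is large, since $R_n\le\kappa$. Then $n\ge\kappa^4$ implies $\kappa w\le a_1$ in procedure 3.3.

For a known mean, apply proposition 3.4 with $I=\{\mu\}$ and $r=s=1$. For $\mathcal N$, apply it with $I=(0,\infty)$, $s=1$ and $r=\kappa$. In that case $G\le F$ gives $\omega\le2w$. Both applications yield $L(G)\le1+C\kappa w$. □

## Bibliography.

Arunkumar, S. (1972). "Nonparametric age replacement policy". Sankhyā A, 34, pp. 251-256.

Bahadur, R.R. and L.J. Savage (1956). "The nonexistence of certain statistical procedures in nonparametric problems". Ann. Math. Statist., 27, pp. 1115-1122.

Balabdaoui, F., H. Jankowski, M. Pavlides, A. Seregin and J.A. Wellner (2011). "On the Grenander estimator at zero". Statist. Sinica, 21, pp. 873-899.

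Barlow, R.E. and F. Proschan (1965). "Mathematical theory of reliability". John Wiley and Sons.

Bergman, B. (1979). "On age replacement and the total time on test concept". Scand. J. Statist., 6, pp. 161-168.

Cox, D.R. (1969). "Some sampling problems in technology". In N.L. Johnson and H. Smith (eds.), "New developments in survey sampling", pp. 506-527. Wiley.

Donoho, D.L. (1988). "One-sided inference about functionals of a density". Ann. Statist., 16, pp. 1390-1420.

Frees, E.W. and D. Ruppert (1985). "Sequential nonparametric age replacement policies". Ann. Statist., 13, pp. 650-662.

Ganesaraman, A. and V. Kulkarni (2026). "Data driven block replacement scheduling". arXiv:2607.15229.

Gill, R.D. and N. Keiding (2010). "Product-limit estimators of the gap time distribution of a renewal process under different sampling patterns". arXiv:1003.0182.

Kleinberg, R. and T. Leighton (2003). "The value of knowing a demand curve: bounds on regret for online posted-price auctions". Proc. 44th IEEE FOCS, pp. 594-605.

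Kulikov, V.N. and H.P. Lopuhaä (2006). "The behavior of the NPMLE of a decreasing density near the boundaries of the support". Ann. Statist., 34, pp. 742-768.

Purohit, M., Z. Svitkina and R. Kumar (2018). "Improving online algorithms via ML predictions". Advances in Neural Information Processing Systems, 31.

Watelet, L. "Nonparametric estimation with application to renewal processes". M.Sc. thesis, University of Ottawa.

Woodroofe, M. and J. Sun (1993). "A penalized maximum likelihood estimate of f(0+) when f is non-increasing". Statist. Sinica, 3, pp. 501-515.
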